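\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\tp}{\intercal}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ee}{\mathbb{E}}
\DeclareMathOperator{\vecc}{\mathbf{vec}}
\DeclareMathOperator{\tr}{\mathbf{tr}}
\DeclareMathOperator{\cov}{\mathbf{cov}}

\title{\bf Local and Remote Linear-Quadratic Control\\
with Unreliable Communication: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two controllers act on a linear plant over a finite horizon and share a positive
definite quadratic cost. One sees the state. The other receives it over a link
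with independent packet drops and acknowledgments. For independent zero-mean
noises with finite second moments, Ouyang, Asghari and Nayyar found explicit
strategies that are optimal among all measurable strategies. We give a short
proof of their theorem. In the inner product defined by the cost, all
trajectories of finite cost have the same inner product with the trajectory of
their strategies. Optimality, the optimal cost and the almost sure uniqueness of
the optimal trajectory follow by Pythagoras' theorem. The proof needs no dynamic
program, no completion of squares, and no estimate of the state or actions of a
competing strategy. We also recover the value function, and we apply the same
argument to the known extension to several plants.
\end{abstract}

\section{Introduction}

In a networked control system, measurements travel over links that may lose them
\cite{Hespanha}. If there is a controller at each end of such a link, the two
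controllers must act on different information. The better informed one can also
signal to the other through the plant. Signaling can make nonlinear strategies
better than linear ones \cite{Witsenhausen}, and the usual condition that
excludes this, partial nestedness \cite{HoChu}, fails in this setting.

Ouyang, Asghari and Nayyar \cite{OAN} nevertheless solved the basic
linear-quadratic problem of this kind. In their model a local controller observes
the state and sends it to a remote controller over a packet-drop link with
acknowledgments. The horizon is finite, and the initial state, noises and drops
are independent with finite second moments. They proved that it is optimal to
apply the centralized gain to a common estimate of the state, and to let the local
controller add a correction that is linear in the estimation error. This paper
gives a simpler proof of that theorem.

We know of three earlier methods of proof. The original one, extended to several
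plants in \cite{AON}, builds a dynamic program on the space of beliefs and solves
a functional optimization at each step. Liang and Xu \cite{LX}, and later Qi, Xie
and Zhang \cite{QXZ}, work with Gaussian noise, apply a maximum principle, and
solve the resulting forward--backward equations. The simplest earlier proof that
we know is due to Afshari and Mahajan \cite{AM}. They split the state and actions
of an arbitrary strategy into conditional means and residuals, derive the dynamics
of both parts, split the cost accordingly, and complete squares in each part.

Our proof never splits the competing strategy. The cost is a squared norm
$\|S\|^2$ of the state--action trajectory $S$. In place of this quadratic
quantity, we compute the linear quantity $\langle S,S^*\rangle$, where $S^*$ is
the trajectory of the strategies of \cite{OAN}. We find that it is the same for
every strategy of finite cost. Thus all these trajectories lie in one hyperplane,
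and $S^*$ is the point of that hyperplane nearest to the origin.

Several ingredients are borrowed. The gains and the estimator are those of
\cite{OAN}. The vector $\Lambda_t$ below is the costate found in
\cite[Lemma~1]{LX}, and it also appears in the optimal cost given there.
Summation by parts against a costate is classical, and is used for this model in
\cite[Lemma~1]{QXZ}. The view of a quadratic team problem as an orthogonal
projection goes back to Radner \cite{Radner}. Our contribution is to notice that
the estimation error of the candidate is orthogonal to the remote information of
\emph{every} strategy (Lemma~\ref{lm:error}), and that this fact and one linear
identity give the whole theorem.

\subsection{Organization}
Section~\ref{sec:model} states the problem. Section~\ref{sec:identity} defines the
candidate strategies and proves two lemmas. Section~\ref{sec:optimal} deduces the
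main theorem and then states two supplements, on the value function and on several
plants. Section~\ref{sec:conclusion} contains closing comments. The supplements
are proved in the Appendix, and the main theorem does not depend on them.

\subsection*{Notation}
We write $\vecc(x,y,\dots)$ for stacked column vectors and $X_{0:t}$ for
$(X_0,\dots,X_t)$. Transpose, trace and covariance are denoted by ${}^\tp$, $\tr$
and $\cov$. A distribution $\theta$ has mean $\mu(\theta)$, and $\delta_x$ is the
point mass at $x$. PD and PSD stand for symmetric positive definite and symmetric
positive semi-definite. Numbered statements of other papers refer to their arXiv
versions.

\section{System Model and Problem Formulation}
\label{sec:model}

The plant has state $X_t\in\R^{n_X}$, local action $U^L_t\in\R^{n_L}$ and remote
action $U^R_t\in\R^{n_R}$. With $S_t=\vecc(X_t,U^L_t,U^R_t)$ and $F=[A,B^L,B^R]$,
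it evolves as
\begin{equation}
X_{t+1}=FS_t+W_t,\qquad t=0,\dots,T.
\label{eq:plant}
\end{equation}
The link is described by $\Gamma_t\in\{0,1\}$, which equals $0$ with probability
$p_t\in[0,1]$. Its output is $Z_t=X_t$ if $\Gamma_t=1$, and $Z_t=\emptyset$
otherwise. In \cite{OAN} the drop probability is constant; letting it vary does
not change the proof. We include $\Gamma_{T+1}$ only to keep the notation uniform.

The variables $X_0,W_0,\dots,W_T,\Gamma_0,\dots,\Gamma_{T+1}$ are mutually
independent and have finite second moments. Each $W_t$ has mean zero, and $X_0$
has mean $m$. Nothing is assumed to be Gaussian.

Because of the acknowledgments, both controllers know $Z_t$. Their information is
\[
H^R_t=\{Z_{0:t},U^R_{0:t-1}\},\qquad
H^L_t=\{X_{0:t},U^L_{0:t-1}\}\cup H^R_t .
\]
A strategy $g$ is a family of measurable maps that select $U^L_t=g^L_t(H^L_t)$ and
$U^R_t=g^R_t(H^R_t)$. We call $S=S_{0:T}$ its \emph{trajectory}.

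\begin{problem}
\label{problem}
Given PD matrices $R_0,\dots,R_T$, minimize
$J(g)=\sum_{t=0}^T\ee[S_t^\tp R_tS_t]$ over all strategies $g$.
\end{problem}

Since $R_t$ is PD, $J(g)$ is finite exactly when $S$ is square integrable. In that
case $J(g)=\|S\|^2$ for the inner product
\[
\langle S,S'\rangle=\sum_{t=0}^T\ee[S_t^\tp R_tS'_t].
\]
We run all strategies on the same initial state, noises and drops. Under any
strategy, the states, actions and information up to time $t$ are functions of
$(X_0,W_{0:t-1},\Gamma_{0:t})$. This collection, $W_t$ and $\Gamma_{t+1}$ are
mutually independent. We use this whenever we average over $\Gamma_{t+1}$ and
$W_t$.

\begin{remark}
The set of trajectories need not be convex, because the remote information depends
on the strategy. For example, take a scalar plant with $T=1$, $A=B^R=0$, $B^L=1$,
no noise, $X_0$ uniform on $\{-1,1\}$, and $0<p_t<1$. For $\sigma=\pm1$, let
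$U^L_0=\sigma X_0$, let $U^R_1=\sigma Z_1$ when $Z_1\ne\emptyset$, and let all other
actions be zero. The average of these two trajectories has $X_1=0$ and
$U^R_1=\Gamma_1X_0$. No strategy produces it, since $H^R_1$ would be constant on
the event $\{\Gamma_0=0,\Gamma_1=1\}$. The proof below does not need convexity.
\end{remark}

\section{Common Estimate and Inner Product Identity}
\label{sec:identity}

We first recall the matrices and strategies of \cite{OAN}. Superscripts $X,L,R$
select the blocks of a matrix that correspond to the three parts of $S_t$, and $U$
selects $L$ and $R$ together. Set $P_{T+1}=\tilde P_{T+1}=0$, write
$\Pi_t=(1-p_t)P_t+p_t\tilde P_t$, and for $t=T,\dots,0$ define
\begin{align}
G_t&=R_t+F^\tp P_{t+1}F, &
K_t&=(G^{UU}_t)^{-1}G^{UX}_t, &
P_t&=G^{XX}_t-G^{XU}_tK_t,
\label{eq:ric}\\
\tilde G_t&=R_t+F^\tp \Pi_{t+1}F, &
\tilde K_t&=(\tilde G^{LL}_t)^{-1}\tilde G^{LX}_t, &
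\tilde P_t&=\tilde G^{XX}_t-\tilde G^{XL}_t\tilde K_t.
\label{eq:rictilde}
\end{align}
The inverses exist by backward induction. If $P_{t+1},\tilde P_{t+1}$ are PSD, then
$G_t,\tilde G_t$ are PD, and $P_t,\tilde P_t$ are PD as Schur complements of PD
matrices. We also set $e_t=\sum_{s=t}^T\tr(\Pi_{s+1}\cov(W_s))$, so that
$e_{T+1}=0$.

\begin{definition}
\label{def:candidate}
The strategy $g^*$, whose trajectory is $S^*_t=\vecc(X^*_t,U^{L*}_t,U^{R*}_t)$, is
given by
\[
\vecc(\bar U^{L*}_t,U^{R*}_t)=-K_t\hat X_t,\qquad
U^{L*}_t=\bar U^{L*}_t-\tilde K_t(X^*_t-\hat X_t).
\]
Here the common estimate $\hat X_t$, which both controllers can compute from the
link outputs, is
\[
\hat X_t=
\begin{cases}
X^*_t & \text{if }\Gamma_t=1,\\
m & \text{if }\Gamma_t=0\text{ and }t=0,\\
A\hat X_{t-1}+B^L\bar U^{L*}_{t-1}+B^RU^{R*}_{t-1} & \text{if }\Gamma_t=0\text{ and }t>0.
\end{cases}
\]
\end{definition}

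Random vectors with a star, hat or tilde always belong to $g^*$. The unmarked
$S_t$, $X_t$, $U^R_t$ and $H^R_t$ belong to an arbitrary strategy $g$. Let
\[
\tilde X_t=X^*_t-\hat X_t,\qquad
\hat S_t=\vecc(\hat X_t,-K_t\hat X_t),\qquad
\tilde S_t=\vecc(\tilde X_t,-\tilde K_t\tilde X_t,0).
\]
Definition~\ref{def:candidate} and \eqref{eq:plant} give
$S^*_t=\hat S_t+\tilde S_t$, $\tilde X_0=(1-\Gamma_0)(X_0-m)$, and
\begin{equation}
\hat X_{t+1}=F\hat S_t+\Gamma_{t+1}(F\tilde S_t+W_t),\qquad
\tilde X_{t+1}=(1-\Gamma_{t+1})(F\tilde S_t+W_t).
\label{eq:loop}
\end{equation}
In particular, all these vectors are square integrable, and $J(g^*)<\infty$.

The first lemma says that no amount of signaling lets the remote controller predict
$\tilde X_t$. A delivery resets this error to zero, and a drop reveals nothing.

\begin{lemma}
\label{lm:error}
For every strategy $g$ and $t=0,\dots,T$, we have $\ee[\tilde X_t\mid H^R_t]=0$.
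\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:error}]
Let $\phi$ be bounded and measurable. At time $0$,
$\ee[\phi(H^R_0)\tilde X_0]=p_0\,\phi(\emptyset)\ee[X_0-m]=0$. Assume the claim at
time $t<T$. By \eqref{eq:loop}, $\tilde X_{t+1}$ vanishes unless $\Gamma_{t+1}=0$.
On that event $H^R_{t+1}$ consists of $H^R_t$, $g^R_t(H^R_t)$ and $\emptyset$, so
$\phi(H^R_{t+1})=\phi'(H^R_t)$ for a bounded measurable $\phi'$. Averaging over
$\Gamma_{t+1}$ and $W_t$ gives
\[
\ee[\phi(H^R_{t+1})\tilde X_{t+1}]=p_{t+1}\,F\,\ee[\phi'(H^R_t)\tilde S_t].
\]
This is zero, because $\tilde S_t$ is a fixed linear function of $\tilde X_t$.
\end{proof}

The second lemma places all trajectories of finite cost in one hyperplane.

\begin{lemma}
\label{lm:plane}
For every strategy $g$ with $J(g)<\infty$,
\begin{equation}
\langle S,S^*\rangle=J^*,\qquad\text{where}\quad
J^*:=m^\tp P_0m+\tr(\Pi_0\cov(X_0))+e_0 .
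\label{eq:plane}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:plane}]
Let $\Lambda_t=P_t\hat X_t+\tilde P_t\tilde X_t$ and
$M_t=\tilde G^{RX}_t-\tilde G^{RL}_t\tilde K_t$. Read one block row at a time, the
definitions \eqref{eq:ric} and \eqref{eq:rictilde} say that
\begin{equation}
G_t\hat S_t=\vecc(P_t\hat X_t,0,0),\qquad
\tilde G_t\tilde S_t=\vecc(\tilde P_t\tilde X_t,0,M_t\tilde X_t).
\label{eq:rows}
\end{equation}
By \eqref{eq:loop},
\[
\Lambda_{t+1}=P_{t+1}F\hat S_t
+\big(\Gamma_{t+1}P_{t+1}+(1-\Gamma_{t+1})\tilde P_{t+1}\big)(F\tilde S_t+W_t).
\]
Multiply by $X_{t+1}^\tp=(FS_t+W_t)^\tp$ and average over $\Gamma_{t+1}$ and $W_t$.
Since $\ee[W_t^\tp\Pi_{t+1}W_t]=e_t-e_{t+1}$, we get
\[
\ee[X_{t+1}^\tp\Lambda_{t+1}]
=\ee\big[S_t^\tp(F^\tp P_{t+1}F\hat S_t+F^\tp\Pi_{t+1}F\tilde S_t)\big]+e_t-e_{t+1}.
\]
Now add $\ee[S_t^\tp R_tS^*_t]=\ee[S_t^\tp(R_t\hat S_t+R_t\tilde S_t)]$ and use
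\eqref{eq:rows}:
\begin{align*}
\ee[S_t^\tp R_tS^*_t]+\ee[X_{t+1}^\tp\Lambda_{t+1}]
&=\ee\big[S_t^\tp(G_t\hat S_t+\tilde G_t\tilde S_t)\big]+e_t-e_{t+1}\\
&=\ee[X_t^\tp\Lambda_t]+\ee[(U^R_t)^\tp M_t\tilde X_t]+e_t-e_{t+1}.
\end{align*}
The term with $M_t$ vanishes by Lemma~\ref{lm:error}, because $U^R_t$ is a square
integrable function of $H^R_t$. Summing over $t$ and using $\Lambda_{T+1}=0$ gives
$\langle S,S^*\rangle=\ee[X_0^\tp\Lambda_0]+e_0$. This equals $J^*$, since the
average of $\Lambda_0$ over $\Gamma_0$ is $P_0m+\Pi_0(X_0-m)$.
\end{proof}

\section{Optimal Control Strategies}
\label{sec:optimal}

We can now prove the main theorem, which contains \cite[Theorem~3]{OAN}.

\begin{theorem}
\label{thm:main}
Under the assumptions of Section~\ref{sec:model}, the strategy $g^*$ is optimal for
Problem~\ref{problem}, and its cost is the number $J^*$ in \eqref{eq:plane}. Every
strategy $g$ of finite cost satisfies
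\begin{equation}
J(g)=J^*+\|S-S^*\|^2,
\label{eq:pythagoras}
\end{equation}
so $g$ is optimal if and only if $S=S^*$ almost surely. Under $g^*$, the estimate
$\hat X_t$ is the conditional expectation of the state given $H^R_t$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lm:plane} applied to $g^*$ gives $J(g^*)=\|S^*\|^2=J^*$. Applied to $g$,
it then gives
\[
\|S-S^*\|^2=\|S\|^2-2\langle S,S^*\rangle+\|S^*\|^2=J(g)-J^*.
\]
The last assertion is Lemma~\ref{lm:error} with $g=g^*$, since $\hat X_t$ is then a
function of $H^R_t$.
\end{proof}

\begin{remark}
The proof in \cite{AM} is written for two plants, so we compare with what remains of
it for one. There are four steps before the sum over time: the filter of an arbitrary
strategy, which involves the conditional mean of its local action (Lemma~1 there);
an orthogonal splitting of the stage cost (Lemmas~4--5); a second splitting of the
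quadratic form at the next time (Lemmas~6--7); and two completions of squares
(Lemmas~8--9). Our Lemma~\ref{lm:error}, which concerns one explicit process, takes
the place of the first step. The other three are needed because the competing
strategy enters quadratically. In Lemma~\ref{lm:plane} it enters linearly, and they
reduce to one expectation and the definitions \eqref{eq:rows}.
\end{remark}

The value function of \cite[Theorem~2]{OAN} is used there to obtain the optimal
strategies. Here it is a consequence of Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:value}
For distributions $\theta$ on $\R^{n_X}$ with finite second moments, let
\[
V_t(\theta)=\mu(\theta)^\tp P_t\,\mu(\theta)+\tr(\tilde P_t\cov(\theta))+e_t .
\]
Then $V_{T+1}=0$, and for $t\le T$,
\begin{equation}
V_t(\theta)=\min_{\bar u^L,u^R,q}\Big\{\ee[Y^\tp R_tY]
+(1-p_{t+1})\int V_{t+1}(\delta_x)\,\alpha(dx)+p_{t+1}V_{t+1}(\alpha)\Big\}.
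\label{eq:dp}
\end{equation}
Here $X\sim\theta$ is independent of $W_t$, $Y=\vecc(X,\bar u^L+q(X),u^R)$, and
$\alpha$ is the distribution of $FY+W_t$. The minimum is over vectors $\bar u^L,u^R$
and measurable maps $q$ with $\ee[q(X)]=0$, and the braces are read as $+\infty$ when
their first term is infinite. The minimum is attained at
\begin{equation}
\vecc(\bar u^L,u^R)=-K_t\mu(\theta),\qquad q(x)=-\tilde K_t(x-\mu(\theta)).
\label{eq:minimizer}
\end{equation}
\end{theorem}

The argument also applies to the model of \cite{AON}, which has $N$ plants
\[
X^n_{t+1}=F^nS^n_t+B^{nR}U^R_t+W^n_t,\qquad S^n_t=\vecc(X^n_t,U^n_t),\qquad n=1,\dots,N.
\]
Plant $n$ has its own link $(\Gamma^n_t,Z^n_t)$ with drop probability $p^n_t$. The
remote controller knows $H^R_t=\{Z^{1:N}_{0:t},U^R_{0:t-1}\}$, and local controller
$n$ knows $H^n_t=\{X^n_{0:t},U^n_{0:t-1}\}\cup H^R_t$. Stacking
$X_t=\vecc(X^{1:N}_t)$ and $S_t=\vecc(X_t,U^{1:N}_t,U^R_t)$ gives \eqref{eq:plant} for
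a suitable $F$. The cost $J$ and the matrices $G_t,K_t,P_t$ are defined as before,
with $U$ selecting all the actions.

Let $R^n_t$ be the principal submatrix of $R_t$ that corresponds to $S^n_t$, and let
$P^{nn}_t$ be the $n$th diagonal block of $P_t$. Set $\tilde P^n_{T+1}=0$,
\[
\Pi^n_t=(1-p^n_t)P^{nn}_t+p^n_t\tilde P^n_t,\qquad
\tilde G^n_t=R^n_t+(F^n)^\tp\Pi^n_{t+1}F^n,
\]
and obtain $\tilde K^n_t,\tilde P^n_t$ from $\tilde G^n_t$ as in \eqref{eq:rictilde}.
The strategy $g^*$ now takes the joint action
\[
-K_t\hat X_t-\vecc(\tilde K^1_t\tilde X^1_t,\dots,\tilde K^N_t\tilde X^N_t,0),
\qquad \tilde X^n_t=X^{n*}_t-\hat X^n_t .
\]
The block $\hat X^n_t$ equals $X^{n*}_t$ if $\Gamma^n_t=1$. Otherwise it is the $n$th
block of $m=\ee[X_0]$ when $t=0$, and of $F\hat S_{t-1}$ when $t>0$, where again
$\hat S_t=\vecc(\hat X_t,-K_t\hat X_t)$.

\begin{theorem}
\label{thm:many}
Suppose that all $X^n_0,W^n_t,\Gamma^n_t$ are mutually independent with finite second
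moments, that the noises have mean zero, and that each $R_t$ is PSD with $R^{UU}_t$ PD.
Then $g^*$ is optimal, and $J(g)=J(g^*)+\|S-S^*\|^2$ for every strategy $g$ of finite
cost, where $\|\cdot\|$ is now a seminorm.
\end{theorem}

The optimality of this strategy is due to \cite{AON}. The proofs in \cite{AON} and
\cite{AM} use the conditional independence of the plants and a preliminary reduction
of the local strategies. The proof in the Appendix uses neither.

\section{Conclusion}
\label{sec:conclusion}

For the finite-horizon problem of \cite{OAN}, optimality rests on two facts. The gains
cancel the actions of a competing strategy from $\langle S,S^*\rangle$, except for a
pairing of its remote action with the error $\tilde X_t$. With independent noises and
drops, this pairing has mean zero under every strategy. All trajectories of finite
cost therefore lie in a hyperplane that is perpendicular to $S^*$ and passes through
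it.

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
The identity $V_{T+1}=0$ holds by definition. For $t\le T$, consider
Problem~\ref{problem} on the times $t,\dots,T$, with $X_t\sim\theta$ and with $p_t$
replaced by $1$. This replacement does not change $P_s,\tilde P_s,K_s,\tilde K_s$ or
$e_s$ for $s\ge t$. By Theorem~\ref{thm:main}, the optimal cost is $V_t(\theta)$.

Fix $(\bar u^L,u^R,q)$ with $\ee[Y^\tp R_tY]<\infty$, and use the actions
$\bar u^L+q(X_t)$ and $u^R$ at time $t$. Then $X_{t+1}$ has distribution $\alpha$, is
square integrable, and is independent of the noises and drops from time $t+1$ on. From
that time on, use the strategy of Definition~\ref{def:candidate} for the initial
distribution $\alpha$. By Theorem~\ref{thm:main} (trivially, if $t=T$), the remaining
cost is
\[
\mu(\alpha)^\tp P_{t+1}\mu(\alpha)+\tr(\Pi_{t+1}\cov(\alpha))+e_{t+1}.
\]
This is the sum of the last two terms in \eqref{eq:dp}, because
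\[
\int V_{t+1}(\delta_x)\,\alpha(dx)
=\mu(\alpha)^\tp P_{t+1}\mu(\alpha)+\tr(P_{t+1}\cov(\alpha))+e_{t+1}.
\]
The expression in braces is therefore the cost of a strategy, so it is at least
$V_t(\theta)$. For the choice \eqref{eq:minimizer}, the actions at time $t$ are those
of $g^*$, and $\mu(\alpha)=F\hat S_t$. The whole strategy is then $g^*$, and equality
holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
By backward induction, $G_t$ and $\tilde G^n_t$ are PSD with PD action blocks, and
their Schur complements $P_t$ and $\tilde P^n_t$ are PSD. So $g^*$ is well defined.
Let $g$ have finite cost. Its trajectory is square integrable, by forward induction.
Indeed, if $X_t$ is square integrable, so is the joint action $U_t$, because
$R^{UU}_t$ is PD and
$U_t^\tp R^{UU}_tU_t\le 2S_t^\tp R_tS_t+2X_t^\tp R^{XX}_tX_t$.

Put $\tilde S^n_t=\vecc(\tilde X^n_t,-\tilde K^n_t\tilde X^n_t)$ and
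$D^n_t=F^n\tilde S^n_t+W^n_t$, and let $\vecc_n$ denote stacking over $n$. In place of
\eqref{eq:loop} we have
\begin{equation}
\hat X_{t+1}=F\hat S_t+\vecc_n(\Gamma^n_{t+1}D^n_t),\qquad
\tilde X^n_{t+1}=(1-\Gamma^n_{t+1})D^n_t .
\label{eq:loopmany}
\end{equation}
In particular, $J(g^*)<\infty$.

Let $H^{-n}_t$ be the pooled information, under $g$, of all controllers other than
local controller $n$. We claim that $\ee[\tilde X^n_t\mid H^{-n}_t]=0$. At time $0$,
$\tilde X^n_0=(1-\Gamma^n_0)(X^n_0-\ee[X^n_0])$. On $\{\Gamma^n_0=0\}$, the information
$H^{-n}_0$ is a function of $(X^k_0,\Gamma^k_0)_{k\ne n}$, which is independent of
$(X^n_0,\Gamma^n_0)$. This proves the claim at time $0$. On $\{\Gamma^n_{t+1}=0\}$, the
information $H^{-n}_{t+1}$ is a function of $H^{-n}_t$ and
$\xi=(W^k_t,\Gamma^k_{t+1})_{k\ne n}$. For bounded measurable $\phi$, averaging over
$\xi$, $\Gamma^n_{t+1}$ and $W^n_t$ therefore gives
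\[
\ee[\phi(H^{-n}_{t+1})\tilde X^n_{t+1}]
=p^n_{t+1}\,F^n\,\ee[\phi'(H^{-n}_t)\tilde S^n_t]
\]
with $\phi'$ bounded and measurable. The claim follows by induction.

Every coordinate of $S_t$ outside $S^n_t$ is a function of $H^{-n}_t$, so it is
orthogonal in $L^2$ to the coordinates of $\tilde S^n_t$. For $k\ne n$, the state
$X^k_{t+1}$ is a linear function of such coordinates plus $W^k_t$, so
$\ee[X^k_{t+1}(D^n_t)^\tp]=0$. Let
$\Lambda_t=P_t\hat X_t+\vecc_n(\tilde P^n_t\tilde X^n_t)$ and
$\nu_t=\sum_n\tr(\Pi^n_{t+1}\cov(W^n_t))$. These orthogonality relations and
\eqref{eq:loopmany} give
\begin{align*}
\ee[S_t^\tp R_tS^*_t]
&=\ee[S_t^\tp R_t\hat S_t]+\sum_n\ee[(S^n_t)^\tp R^n_t\tilde S^n_t],\\
\ee[X_{t+1}^\tp\Lambda_{t+1}]
&=\ee[X_{t+1}^\tp P_{t+1}F\hat S_t]+\sum_n\ee[(X^n_{t+1})^\tp\Pi^n_{t+1}D^n_t]\\
&=\ee[S_t^\tp F^\tp P_{t+1}F\hat S_t]
+\sum_n\ee[(S^n_t)^\tp(F^n)^\tp\Pi^n_{t+1}F^n\tilde S^n_t]+\nu_t .
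\end{align*}
We have $G_t\hat S_t=\vecc(P_t\hat X_t,0)$ and
$\tilde G^n_t\tilde S^n_t=\vecc(\tilde P^n_t\tilde X^n_t,0)$, so the two quantities add
up to $\ee[X_t^\tp\Lambda_t]+\nu_t$. Summing over $t$ shows that
$\langle S,S^*\rangle=\ee[X_0^\tp\Lambda_0]+\sum_t\nu_t$, which does not depend on $g$.
It thus equals $\|S^*\|^2=J(g^*)$, and expanding $\|S-S^*\|^2$ finishes the proof.
\end{proof}

\end{document}
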